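# On the Power of Clause Learning for SAT with Random Polarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** "Pseudo-industrial" SAT generators are meant to imitate the instances on which conflict-driven clause learning (CDCL) excels. The standard ones use some graph structure to decide which variables share a clause, and then negate the literals at random. We prove a limitation shared by all generators of this kind. Fix $k$, and let $\varphi$ be obtained by putting independent uniform polarities on an *arbitrary* hypergraph with $n$ variables and edges of size at most $k$. With probability at least $1-1/n$, if a random $2^{-k-2}$ fraction of the clauses has a resolution refutation of size $S\ge n$, then $\varphi$ has a DPLL refutation of depth $2^{O(\sqrt{\log S\log\log n})}=S^{o(1)}$. This is false for adversarial polarities. For generators with independent clauses and bounded expected degrees, we improve the depth to $n^{\epsilon}\log S$, using a smaller constant fraction that depends on $\epsilon$. So when polarities are random, no graph structure can make refutation polynomial for CDCL while keeping it exponential for optimal DPLL after a constant-factor increase in the number of clauses.

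## 1 Introduction

Solvers based on CDCL routinely refute industrial formulas that are far out of reach of DPLL, the backtracking procedure from which they descend. Such a gap is known to be possible in principle: some formulas have resolution refutations of size $O(n)$, while all their DPLL search trees have size $2^{\Omega(n/\log n)}$ [7]. What remains unclear is *which features of an instance allow clause learning to pay off.*

One popular answer is graph structure. Industrial instances have pronounced communities [4] and uneven variable frequencies. These observations led to the scale-free [3], community attachment [16] and popularity-similarity [17] models. Each of them draws the variable sets of the clauses from a carefully designed distribution, and then chooses the polarities by fair coin flips.

So far such models have been analyzed one at a time. Uniform random formulas of constant density are hard for resolution [11, 5]. Mull, Fremont and Seshia [23] proved the same for community attachment with $O(n^\alpha)$ communities, $\alpha<1/10$. Bläsius et al. [9] showed that scale-free instances are hard for a range of exponents, and that low-temperature geometric instances have unsatisfiable subformulas of constant size. In each case the instances are either hard for CDCL or easy without any learning. This leaves open whether some more refined graph structure would behave differently. Mull et al. suggest looking for one, although they also point out that the graph of a formula omits its polarities.

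We show that this pattern is forced by the random polarities, up to a constant factor in the number of clauses and subpolynomial factors in the search depth. Throughout, clauses have bounded length and we study the cost of proving unsatisfiability. Our contributions are as follows:

- We define *loose* formulas, a class given by a weak form of expansion (Section 3.1), and prove resolution lower bounds for all of them (Sections 3.2–3.4).
- We show that on any hypergraph with random polarities, with high probability either the formula has a shallow DPLL refutation or a random sample of its clauses, at a small constant rate, is loose (Sections 4.1–4.2).
- We conclude that if the sample has a refutation of size $S\ge n$ and width $w$, then the whole formula has DPLL depth $S^{o(1)}$, and also $O(w\log^2 n)$ (Section 4.3).
- We apply this to all generators that draw clauses independently with random polarities. For bounded expected degrees the depth is at most $n^\epsilon\log S$, after a constant-factor increase in density (Section 4.4).

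Arbitrary hypergraphs with random polarities have been studied from the point of view of spectral refutation [15, 18], but we know of no earlier comparison of resolution and DPLL at this level of generality. The usual route to size lower bounds, through width [8], is unavailable here. It gives nothing for width below $\sqrt n$, and cannot be substantially improved in general [10].

Section 2 gives background, and Section 5 discusses what our results do and do not exclude.

## 2 Background

### 2.1 SAT

We fix $k\ge 2$, and allow the constants in $O(\cdot)$ to depend on $k$. We write $\log$ for the base-2 logarithm. A *formula* is a list of clauses over $n\ge4$ variables, each clause having between $1$ and $k$ literals on distinct variables. For a set $V$ of variables, $F[V]$ consists of the clauses of $F$ all of whose variables are in $V$. The *variable incidence graph* (VIG) joins two variables when they share a clause.

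For a set $Z$ of literals, $\bar Z$ is the set of their negations, $\mathrm{var}(Z)$ is the set of their variables, and $Z_V$ is the set of literals of $Z$ with variable in $V$. Sets of literals may contain complementary pairs. A *partial assignment* is a set that does not. The *restriction* $F|_\rho$ is obtained by removing the clauses satisfied by the partial assignment $\rho$ and the literals it falsifies. This may leave empty clauses.

### 2.2 Resolution, CDCL and DPLL

A *resolution refutation* derives the empty clause using the rule that infers $C\lor D$ from $C\lor v$ and $D\lor\bar v$. Its *size* is its number of clauses, and its *width* is the length of its longest clause. A run of CDCL on an unsatisfiable formula yields a refutation of size polynomial in the runtime [6].

A *DPLL refutation* is a decision tree that queries variables and falsifies some clause at every leaf. We write $\mathrm{depth}(F)$ for the least height of such a tree, or $\infty$ if $F$ is satisfiable. With the best branching choices, DPLL refutes $F$ using at most $2^{\mathrm{depth}(F)}$ leaves.

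We read refutations backwards, as in [24]. The *position* of a clause is the set of negations of its literals. Suppose a clause with position $P$ was derived by resolving on $v$. Then for each $x\in\{v,\bar v\}$, one of the premises has a position $P'\subseteq P\cup\{x\}$. A *walk* starts at the empty position, and repeatedly chooses $x$ and moves to $P'$. Every walk ends at the position of a clause of $F$.

### 2.3 Random Polarities

**Definition 1.** A **structure** $H$ is a list of nonempty sets of at most $k$ variables, with repetitions allowed. The distribution $F(H)$ turns each set into a clause by choosing every polarity independently and uniformly. For a formula $\varphi$, the **sample** $\varphi_\theta$ keeps each clause independently with probability $\theta$.

Our probability bounds hold for every $H$. They therefore also hold when $H$ is itself produced by an arbitrary random process.

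### 2.4 Autarkies

A partial assignment is an *autarky* of $F$ if it satisfies every clause in which it assigns a variable [22, 20]. Let $\alpha\circ\beta$ denote the assignment that follows $\alpha$ where $\alpha$ is defined, and $\beta$ elsewhere. If $\alpha$ and $\beta$ are autarkies, then so is $\alpha\circ\beta$. If moreover $\beta$ satisfies $F$, then so does $\alpha\circ\beta$. We say that $\alpha$ *respects* a set of literals if it falsifies none of them.

## 3 Worst-Case Hardness

In this section we identify a deterministic property that forces resolution refutations to be long. It has to be weak enough to arise from arbitrary structures. In particular, it must allow small dense clusters of clauses, and variables of high degree whose values force many others.

### 3.1 A Class of "Expander-like" Formulas

**Definition 2.** Let $R,K$ be positive integers. A formula $F$ is **$(R,K)$-loose** if for all sets of variables $X\subseteq V$ with $|V|\le R$, there is a set $X^*$ such that $X\subseteq X^*\subseteq V$, $|X^*|\le K|X|$, and $F[V]$ has an autarky with domain $V\setminus X^*$.

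Informally, a small subformula can be satisfied without using $X$, apart from a piece whose size is proportional to $|X|$. Taking $X=\emptyset$ shows that $F[V]$ is satisfiable. The set $X^*$ plays the role of the closure in arguments about expanders [2].

**Theorem 1.** *Let $F$ be $(R,K)$-loose with $K\le 8\log n$. Suppose $F$ has a resolution refutation of width $w$ and size at most $S$, where $S\ge n$. Let $b$ be the largest number of variables in a ball of radius $16K$ in the VIG of $F$. Then*

*(a) $R\le 2^{O(\sqrt{\log S\log\log n})}$;*

*(b) $R=O(K^2b^2\log S)$;*

*(c) $R=O(K^2w)$.*

For the rest of the section we fix $F$ and the refutation, and put $s=\lfloor R/(4K)\rfloor$. If $s<2k$ then all three bounds hold, so we assume $s\ge2k$. We prove the parts in reverse order. In each case we show that if $s$ were too large, some walk would never end.

### 3.2 Local Implication and Consistency

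Call a set of literals *small* if it has at most $s$ elements.

**Definition 3.** We write $Z\vdash Y$ if there is a set $V\supseteq\mathrm{var}(Z\cup Y)$ of at most $R$ variables such that every autarky of $F[V]$ respecting $Z$ also respects $Y$. Such a $V$ is a **witness**. For small $Z$, let $\langle Z\rangle=\{y: Z\vdash\{y\}\}$. The **rank** of a set $P$ of literals is the least size of a small $Z$ with $P\subseteq\langle Z\rangle$, or $\infty$ if there is none.

Any superset of a witness is a witness, provided it has at most $R$ variables. The set $\langle Z\rangle$ may be much larger than $R$.

**Lemma 1.** *Let $Y,Z$ be small. Then $Z\subseteq\langle Z\rangle$. If $Y\subseteq\langle Z\rangle$, then $Z\vdash Y$ has a witness of size at most $2Ks$, and $\langle Y\rangle\subseteq\langle Z\rangle$.*

*Proof.* The first claim is immediate. Next we show that witnesses can be shrunk. Let $V$ witness $Z\vdash Y$, and apply looseness with $X=\mathrm{var}(Z\cup Y)$ to obtain $X^*$ and an autarky $\alpha$. Any autarky of $F[X^*]$, restricted to $X^*$, combines with $\alpha$ to give an autarky of $F[V]$. So $X^*$ is also a witness, and $|X^*|\le2Ks$.

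The union of two shrunken witnesses has at most $R$ variables. Hence $\vdash$ is transitive on small sets, and for small sets $Z\vdash Y$ and $Z\vdash Y'$ imply $Z\vdash Y\cup Y'$. Adding the literals of $Y$ one at a time gives the lemma. ∎

In particular $\langle\cdot\rangle$ is monotone. Adding a literal to a set of rank less than $s$ raises the rank by at most one. We use these facts without comment.

**Definition 4.** An **obstruction** for a set $P$ of literals is a set $V$ of at most $s/2$ variables such that no assignment satisfies both $F[V]$ and all literals of $P_V$. If there is no obstruction, $P$ is **consistent**.

The empty set is consistent, and so is any subset of a consistent set. The position of a clause of $F$ is not.

**Lemma 2.** *Let $P$ be a set of literals.*

*(i) If $P$ has rank at most $r$, every minimal obstruction for $P$ has size at most $Kr$.*

*(ii) If $P$ is consistent, then $P\cup\{x\}$ and $P\cup\{\bar x\}$ cannot both have obstructions of size at most $s/4$.*

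*(iii) Suppose $P$ is consistent with rank at most $r<s$, and $P\cup\{\bar y\}$ is inconsistent. Then $y\in\langle P_0\rangle$ for some $P_0\subseteq P$ with $|P_0|\le K(r+1)$.*

*Proof.* (i) Let $V$ be an obstruction, and let $P\subseteq\langle Z\rangle$ with $|Z|\le r$. Since $P_V$ is small, Lemma 1 gives a witness $V^+\supseteq V$ for $Z\vdash P_V$. Apply looseness to $X=\mathrm{var}(Z)\subseteq V^+$. The resulting autarky respects $Z$, and hence $P_V$. It therefore satisfies every clause of $F[V]$ and every literal of $P_V$ that does not lie inside $X^*$. So $V\cap X^*$ is an obstruction too.

(ii) The union of the two obstructions would be an obstruction for $P$.

(iii) By (i), $P\cup\{\bar y\}$ has an obstruction $V$ of size at most $K(r+1)$. As $P$ is consistent, $V$ contains the variable of $y$, and some assignment $\tau$ satisfies $F[V]$ and $P_V$. If an autarky $\alpha$ of $F[V]$ respected $P_V$ and contained $\bar y$, then $\alpha\circ\tau$ would satisfy $F[V]$, $P_V$ and $\bar y$. This is impossible, so we may take $P_0=P_V$. ∎

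*Proof of Theorem 1(c).* Suppose $s\ge4K(w+1)$. Every position has rank at most $w$, so by Lemma 2(i) and (ii) a walk can remain consistent forever. This is a contradiction. ∎

### 3.3 Hardness when Neighborhoods Are Small

When $b$ is small, a single sparse random restriction keeps the walk away from all positions of high rank.

*Proof of Theorem 1(b).* Let $z=\lceil16b^2\ln(2S)\rceil$ and suppose $s\ge8K(z+1)$. Mark each literal outside $\langle\emptyset\rangle$ independently with probability $1/(4b)$. Call a marked literal *isolated* if no other marked literal is within distance $8K$ of it in the VIG. Let $\Sigma$ be the set of negations of the isolated literals.

Call a position *wide* if it has at least $z$ literals outside $\langle\emptyset\rangle$. Among these we can choose at least $z/(2b)$ at pairwise distance more than $16K$. They are isolated independently, each with probability at least $1/(8b)$. So a wide position has no isolated literal with probability at most $1/(2S)$. Fix a marking for which every wide position has one.

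The balls of radius $4K$ around the variables of $\Sigma$ are disjoint. Thus a connected set $V$ with $|\Sigma_V|\ge2$ satisfies
$$|V|\ge4K|\Sigma_V|. \tag{1}$$
Minimal obstructions are connected. If $V$ is a minimal obstruction for $\Sigma$, then Lemma 2(i) applied to $\Sigma_V$ gives $|V|\le K|\Sigma_V|$. By (1), $\Sigma_V$ is then a single literal $\bar y$. Lemma 2(iii) now gives $y\in\langle\emptyset\rangle$, although $y$ was marked. So $\Sigma$ is consistent.

We walk so as to keep $P\cup\Sigma$ consistent. When this holds, $P$ is not wide, so its rank is less than $z$. Let $V$ be a minimal obstruction for $P\cup\{x\}\cup\Sigma$. Lemma 2(i), applied to $P\cup\{x\}\cup\Sigma_V$, together with (1) gives
$$|V|\le K(z+|\Sigma_V|)\le K(z+1)+|V|/4 .$$
Hence $|V|\le s/4$. By Lemma 2(ii) the walk can always continue, a contradiction. ∎

### 3.4 Hardness of All Loose Formulas

Without a bound on $b$, a restriction dense enough to meet every high-rank position may be inconsistent. We will instead guard against such a position only while the walk is near it. The difficulty is that the walk might come to imply the literals of that position without containing them, and then the guard would come too late. We deal with this by choosing the positions to avoid in an extremal way.

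Let $u$ be a positive integer to be specified later, and put
$$r=u^2,\qquad \ell=\lceil\log(4n)\rceil,\qquad h=r\ell,\qquad t=12Kh,\qquad \Lambda=24K\ell .$$
Assume for a contradiction that
$$s\ge100K^2h^2. \tag{2}$$
This will ensure that every set to which we apply $\langle\cdot\rangle$ is small.

Call a set of at most $h$ literals a *seed* if its rank exceeds $r$. The first step is a sampling argument in the style of Clarkson [12].

**Lemma 3.** *A set $P$ of literals that contains no seed has rank at most $h$.*

*Proof.* Let $P'\subseteq P$ be nonempty, and draw $h$ literals from $P'$ independently and uniformly. They always lie in $\langle Z\rangle$ for some $Z$ with $|Z|\le r$. There are at most $(2n+1)^r<2^h$ such sets $Z$, so for one of them $\langle Z\rangle$ contains more than half of $P'$. Start with $P'=P$ and repeat on the uncovered part. After $\ell$ rounds all of $P$ is covered. ∎

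**Definition 5.** A **goal** is a set $T$ of at most $s/2$ literals that contains a seed $Y$ such that $\bar T\subseteq\langle T\cup\bar Y\rangle$.

Every seed is a goal. The next lemma says that a goal can be enlarged by tracing implications backwards, but not indefinitely.

**Lemma 4.** *Let $T$ be a goal, and suppose $T\subseteq\langle Z\rangle$ with $|Z|\le s/2$.*

*(i) $|T|\le2K(|Z|+h)$.*

*(ii) If $Z$ is minimal subject to $T\subseteq\langle Z\rangle$, and $|T\cup Z|\le s/2$, then $T\cup Z$ is a goal.*

*Proof.* Let $Y$ be the seed from Definition 5.

(i) By Lemma 1 we have $Z\cup\bar Y\vdash T\cup\bar T$. Apply looseness inside a witness, with $X=\mathrm{var}(Z\cup Y)$. The resulting autarky respects $T\cup\bar T$, so it assigns no variable of $T$. Thus $\mathrm{var}(T)\subseteq X^*$.

(ii) Let $V$ witness $Z\vdash T$, and let $z\in Z$. By minimality, some autarky $\beta$ of $F[V]$ respects $Z\setminus\{z\}$ and falsifies a literal $y\in T$. Suppose an autarky $\alpha$ of $F[V]$ respects $Z\cup\bar T$ and contains $z$. Then $\alpha\circ\beta$ respects $Z$. It also falsifies $y$, because $y\notin\alpha$. This contradicts the choice of $V$.

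So $\bar Z\subseteq\langle Z\cup\bar T\rangle$. Since $Z\cup\bar T\subseteq\langle T\cup Z\cup\bar Y\rangle$, the claim follows from Lemma 1. ∎

**Definition 6.** A position $P$ is **critical** if there are a goal $T$ and a set $Q\subseteq T$ with
$$T\subseteq\langle(P\cap T)\cup Q\rangle\quad\text{and}\quad\Lambda|Q|\le|T| .$$
A **target** is a critical position of rank at most $h+1$. For each target $A$ we fix such sets $T_A,Q_A$. The **distance** $D_A(P)$ is the least size of a set $E$ with $T_A\subseteq\langle(P\cap T_A)\cup Q_A\cup E\rangle$.

A position containing a seed is critical, so by Lemma 3 every non-critical position has rank at most $h$. For a target $A$, Lemma 4(i) gives
$$|T_A|\le2K(2h+1+|Q_A|)\le6Kh+|T_A|/2 .$$
Hence $|T_A|\le t$ and $|Q_A|\le r/2$. Since $T_A$ has rank more than $r$, we obtain
$$D_A(\emptyset)>r/2,\qquad D_A(A)=0,\qquad D_A(P')\ge D_A(P)-1\ \text{ whenever } P'\subseteq P\cup\{x\}. \tag{3}$$
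In particular the empty position is not critical.

The distance looks only at literals of $P$ that are inside $T_A$. The key point is that the other literals of $P$ cannot provide much of a shortcut.

**Lemma 5.** *Let $A$ be a target and $P$ a non-critical position. Suppose $T_A\subseteq\langle P_0\cup Q_A\cup E\rangle$, where $P_0\subseteq P$ and $|P_0|+|E|\le s/2-t$. Then $D_A(P)\le(\Lambda+1)|E|$.*

*Proof.* Choose a minimal $Z\subseteq P_0\cup Q_A\cup E$ with $T_A\subseteq\langle Z\rangle$. By Lemma 4(ii), $T=T_A\cup Z$ is a goal. Put $Q=Z\setminus P$, so that $Q\subseteq Q_A\cup E$ and $T\subseteq\langle(P\cap T)\cup Q\rangle$. Because $P$ is not critical,
$$|T_A|+|Z\setminus T_A|=|T|<\Lambda|Q|\le|T_A|+\Lambda|E| .$$
Thus $|Z\setminus T_A|<\Lambda|E|$. The lemma follows, since $Z\subseteq(P\cap T_A)\cup Q_A\cup E\cup(Z\setminus T_A)$. ∎

We construct guards by the greedy method of [13, 8]. Put $g=\lceil(t/u)\ln(2S)\rceil$. Say that a consistent set $\Pi$ *forces* $y$ if $\Pi\cup\{\bar y\}$ is inconsistent.

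**Lemma 6.** *For every consistent set $\Pi$ and target $A$, there is a set $\Gamma$ of at most $g$ literals, called a **guard**, with the following properties. The set $\Pi\cup\Gamma$ is consistent. Every position disjoint from $\bar\Gamma$ contains fewer than $u$ literals of $T_A$ that $\Pi\cup\Gamma$ does not force.*

*Proof.* Start with $\Gamma=\emptyset$, and call a position *bad* if it violates the second property. While there are bad positions, some unforced $y\in T_A$ belongs to at least a $u/t$ fraction of them. Add $\bar y$ to $\Gamma$. This preserves consistency, eliminates those bad positions, and creates no new ones. As $S(1-u/t)^g<1$, the process stops within $g$ steps. ∎

Finally, only a few guards should be needed at any one time. We arrange this by giving the targets random thresholds. The idea is adapted from Razborov's filter lemma [25, 14] and from exponential shifts [21]. For a positive integer $J$, put
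$$M=\lceil(2S)^{1/J}\rceil,\qquad a=\lceil M\ln(4S)\rceil,\qquad d_j=(ag+u)(2\Lambda+2)^j\quad(j\ge0).$$
Given a *level* $j(A)\ge1$ for each target, say that $A$ is *active* at $P$ if $D_A(P)\le d_{j(A)}$. Say that $P$ is *safe* if $D_A(P)>d_{j(A)-1}$ for every target $A$.

**Lemma 7.** *There are levels in $\{1,\dots,J\}$ for which at most $a$ targets are active at each safe position.*

*Proof.* Choose the levels independently with $\Pr[j(A)>i]=M^{-i}$. Some level exceeds $J$ with probability at most $1/2$.

Fix a position $P$, and let $i_A$ be the least $i\ge1$ with $D_A(P)\le d_i$. Then $A$ is active exactly when $j(A)\ge i_A$. Condition on the set of active targets. Each of them independently has $j(A)>i_A$ with probability $1/M$, in which case $P$ is not safe. So $P$ is safe with more than $a$ active targets with probability at most $(1-1/M)^a\le1/(4S)$. A union bound over the positions finishes the proof. ∎

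*Proof of Theorem 1(a).* A short computation in Appendix A gives values of $J$ and $u$ such that
$$d_J\le r/2\qquad\text{and}\qquad u\le2^{O(\sqrt{\log S\log\log n})}. \tag{4}$$
It therefore suffices to refute assumption (2). Fix levels as in Lemma 7.

During the walk, each active target holds a guard, created when it most recently became active. Let $\Sigma$ be the union of the current guards. We maintain the invariant that *$P$ is safe and non-critical, and $P\cup\Sigma$ is consistent.* By (3) and (4) this holds at the empty position, where no target is active.

Suppose the invariant holds at $P$. Then $P$ is not the position of a clause of $F$. Also $|\Sigma|\le ag\le h$, so $P\cup\Sigma$ has rank at most $2h$. By Lemma 2(i) and (ii), we can move to a position $P'\subseteq P\cup\{x\}$ such that $P'\cup\Sigma$ is consistent.

We claim that $P'$ is safe. Let $A$ be a target of level $j$. If $A$ is inactive at $P$, then $D_A(P')\ge d_j>d_{j-1}$ by (3).

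If $A$ is active at $P$, let $P^\circ$ be the position at which its guard was created. Let $\Sigma^\circ$ be the union of the guards just after that creation. By (3) we have $D_A(P^\circ)=d_j$. Suppose that $D_A(P')\le d_{j-1}$, and let $E'$ be a set attaining this distance.

The position $P'$ is consistent with the guard of $A$. So by Lemma 6, $P^\circ\cup\Sigma^\circ$ forces all of $P'\cap T_A$ except for a set $U$ of fewer than $u$ literals. By Lemma 2(iii), the forced literals lie in $\langle P_0\cup\Sigma^\circ\rangle$ for some $P_0\subseteq P^\circ$ with $|P_0|\le tK(2h+1)\le36K^2h^2$. Putting $E=\Sigma^\circ\cup U\cup E'$, we get
$$T_A\subseteq\langle P_0\cup Q_A\cup E\rangle,\qquad |E|<ag+u+d_{j-1}\le2d_{j-1}\le h .$$
By (2), Lemma 5 applies to $P^\circ$. It gives $d_j<2(\Lambda+1)d_{j-1}=d_j$, which is absurd. This proves the claim.

Now $P'$ has rank at most $h+1$. If it were critical, it would be a target at distance $0$ from itself, and so would not be safe. Hence $P'$ is non-critical.

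Discard the guards of the targets that are inactive at $P'$. Then create guards for the newly active targets one at a time, applying Lemma 6 with $\Pi$ equal to the union of $P'$ and the current guards. By Lemma 7 there are never more than $a$ guards. The invariant now holds at $P'$, so the walk never ends. This contradiction refutes (2). ∎

## 4 Average-Case Hardness

We now show that with random polarities, looseness comes for free unless DPLL already succeeds. Nothing is known about $H$, so we cannot count subformulas directly. Instead we deduce a count from the hardness assumption itself:

1. If $\varphi$ is hard for DPLL, then any small set of variables has a fair chance of being unconstrained in a sample.
2. For different "lean" subformulas, the events of being present and otherwise unconstrained are disjoint. This bounds the expected number of such subformulas.
3. Sampling at a slightly lower rate destroys all the large ones, which gives looseness.
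4. Theorem 1 then applies to the sample.

In Sections 4.1 and 4.2 we fix $H$ and $R$, draw $\varphi$ from $F(H)$, and write
$$p=\Pr[\mathrm{depth}(\varphi)>2R],\qquad q=2^{-k}.$$

### 4.1 Comparing Samples to Restrictions

Let $G^{-X}$ be the result of deleting from $G$ all literals whose variables are in $X$. Say that $X$ is *free* in $G$ if every subformula of $G^{-X}$ with at most $R$ variables is satisfiable. This property is inherited by subformulas of $G$, so as in [23] we can transfer it through a coupling.

**Lemma 8.** *If $|X|\le R$, then $X$ is free in $\varphi_q$ with probability at least $p\,2^{-|X|}$.*

*Proof.* Suppose that for every assignment $\rho$ to $X$, the formula $\varphi|_\rho$ has an unsatisfiable subformula with at most $R$ variables. Querying $X$ and then those variables shows that $\mathrm{depth}(\varphi)\le2R$. So there is a fixed $\rho$ such that, with probability at least $p\,2^{-|X|}$, the formula $\varphi|_\rho$ has no such subformula.

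Each set $e$ of $H$ independently contributes to $\varphi|_\rho$ a uniformly signed clause on $e\setminus X$, with probability $2^{-|e\cap X|}\ge q$. It contributes such a clause to $(\varphi_q)^{-X}$ with probability exactly $q$. So the two formulas can be coupled with $(\varphi_q)^{-X}$ contained in $\varphi|_\rho$. ∎

### 4.2 Counting Lean Subformulas

A *pattern* $G$ is a choice of some entries of $H$, together with polarities for them. We write $G\subseteq\varphi_\theta$ if the sample contains these entries with these polarities. The following is a relative version of Kullmann's notion of leanness [20].

**Definition 7.** A pattern $G$ is **$X$-lean** if $|X\cup\mathrm{var}(G)|\le R$ and $G$ has no nonempty autarky with domain inside $\mathrm{var}(G)\setminus X$. We write $v(G)=|\mathrm{var}(G)\setminus X|$.

We need a standard matching argument [1].

**Lemma 9.** *An $X$-lean pattern $G$ has at least $v(G)$ clauses.*

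*Proof.* Otherwise there is a minimal $U\subseteq\mathrm{var}(G)\setminus X$ that meets fewer than $|U|$ clauses, and $|U|\ge2$. Remove one variable from $U$. By Hall's theorem the remaining variables can be matched to distinct clauses containing them, and these must be all the clauses that meet $U$. Setting each of these variables to satisfy its clause gives a nonempty autarky. ∎

The next lemma is the main estimate. Its proof is similar in spirit to the use of percolation to count lattice animals [19].

**Lemma 10.** *If $p>0$, then for every set $X$ of variables,*
$$\sum_{G\ X\text{-lean}}2^{-v(G)}\Pr[G\subseteq\varphi_q]\ \le\ 2^{|X|}/p .$$

*Proof.* For an $X$-lean pattern $G$, put $X_G=X\cup\mathrm{var}(G)$. Let $\mathcal E_G$ be the event that $G\subseteq\varphi_q$ and that $X_G$ is free in the part of $\varphi_q$ coming from the other entries of $H$. The two conditions are independent. The second holds whenever $X_G$ is free in $\varphi_q$. So by Lemma 8,
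$$\Pr[\mathcal E_G]\ge\Pr[G\subseteq\varphi_q]\cdot p\,2^{-|X|-v(G)} .$$

It remains to show that the events $\mathcal E_G$ are disjoint. Suppose $\mathcal E_G$ holds, and let $G'\subseteq\varphi_q$ be $X$-lean. By freeness, some assignment $\alpha$ to $\mathrm{var}(G')\setminus X_G$ satisfies every clause of $G'\setminus G$. It assigns no variable of $G$, so it is an autarky of $G'$. Thus $\alpha$ is empty, which forces $G'\subseteq G$. If $\mathcal E_{G'}$ also holds, then by symmetry $G'=G$. ∎

For $0<\theta\le2^{-k-2}$, define
$$\gamma=2^{-k-1}/\theta\ge2,\qquad K_\theta=1+\lceil7\log n/\log\gamma\rceil\le8\log n .$$

**Theorem 2.** *For $0<\theta\le2^{-k-2}$, the probability that $\mathrm{depth}(\varphi)>2R$ and $\varphi_\theta$ is not $(R,K_\theta)$-loose is at most $2/n^3$.*

*Proof.* Write $K=K_\theta$. We may assume $p>0$. By Lemma 9, every $X$-lean pattern $G$ satisfies
$$\Pr[G\subseteq\varphi_\theta]=(\theta/q)^{|G|}\Pr[G\subseteq\varphi_q]\le(2\gamma)^{-v(G)}\Pr[G\subseteq\varphi_q].$$
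Let $\mathcal B$ be the event that for some nonempty $X$, the sample $\varphi_\theta$ contains an $X$-lean pattern $G$ with $v(G)>(K-1)|X|$. Since $\gamma^{K-1}\ge n^7$, Lemma 10 gives
$$\Pr[\mathcal B]\le\sum_{i\ge1}n^i\cdot n^{-7i}\cdot2^i/p\le4n^{-6}/p .$$

Suppose that $\mathrm{depth}(\varphi)>2R$ and $\mathcal B$ fails. We check looseness for $X\subseteq V$ with $|V|\le R$. If $X=\emptyset$, we only need $\varphi_\theta[V]$ to be satisfiable. This holds because otherwise the depth would be at most $R$.

If $X\ne\emptyset$, take an autarky $\alpha$ of $\varphi_\theta[V]$ whose domain is maximal inside $V\setminus X$. Let $X^*$ be the rest of $V$, and let $G=\varphi_\theta[X^*]$. Any nonempty autarky of $G$ with domain inside $X^*\setminus X$ could be added to $\alpha$, so none exists. Thus $G$ is $X$-lean, and every variable of $X^*\setminus X$ occurs in $G$. Therefore $|X^*|=|X|+v(G)\le K|X|$, as required.

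So the event in the theorem has probability at most $\min(p,\,4n^{-6}/p)\le2/n^3$. ∎

### 4.3 Comparing Resolution to DPLL

Our main theorem now follows by combining the two halves of the paper.

**Theorem 3.** *Let $H$ be any structure, let $\varphi$ be drawn from $F(H)$, and let $0<\theta\le2^{-k-2}$. With probability at least $1-1/n$, the following holds for all $S\ge n$ and all $w$. If $\varphi_\theta$ has a resolution refutation of size at most $S$ and width $w$, then*

*(a) $\mathrm{depth}(\varphi)\le2^{O(\sqrt{\log S\log\log n})}$;*

*(b) $\mathrm{depth}(\varphi)=O(b^2\log^2n\,\log S)$, where $b$ is the largest size of a ball of radius $16K_\theta$ in the VIG of $\varphi_\theta$;*

*(c) $\mathrm{depth}(\varphi)=O(w\log^2n)$.*

*The implied constants depend only on $k$.*

*Proof.* With probability at least $1-2/n^2\ge 1-1/n$, the event of Theorem 2 occurs for no $R\in\{1,\dots,n\}$. If $\varphi_\theta$ has a refutation, then $\mathrm{depth}(\varphi)\le n$, and we may assume the depth is at least $3$. Take $R=\lceil\mathrm{depth}(\varphi)/2\rceil-1$. Then $\varphi_\theta$ is $(R,K_\theta)$-loose, and Theorem 1 gives the three bounds. ∎

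*Remark 1.* The randomness of the polarities is essential. The pebbling formulas of [7] have bounded clause length and refutations of size $O(n)$ and width $O(1)$, but their depth is $\Omega(n/\log n)$. If every clause is repeated $O(\theta^{-1}\log n)$ times, the sample contains each of them with high probability. So (a) and (c) both fail for these polarities.

### 4.4 Deducing Bounds for Pseudo-Industrial Generators

By a *generator* we mean a distribution on clauses, which may depend on $n$, under which the polarities are independent and uniform given the variables. Let $\Phi_m$ consist of the first $m$ terms of a sequence of independent clauses drawn from it. This covers any model whose clauses are drawn in this way once a hidden partition, geometry or set of weights is fixed.

**Theorem 4.** *Fix a generator, and let $m\to\infty$ as $n\to\infty$.*

*(a) With probability $1-o(1)$, if $\Phi_m$ has a resolution refutation of size at most $S$, where $S\ge n$, then*
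$$\mathrm{depth}(\Phi_{2^{k+4}m})\le2^{O(\sqrt{\log S\log\log n})}.$$

*(b) For all constants $d\ge1$ and $\epsilon>0$ there is a constant $B=B(k,d,\epsilon)$ with the following property. Suppose each variable has at most $d$ expected occurrences in $\Phi_m$. Then with probability $1-o(1)$, if $\Phi_m$ has a resolution refutation of size at most $S$, where $S\ge n$, then*
$$\mathrm{depth}(\Phi_{Bm})\le n^{\epsilon}\log S .$$

The deduction from Theorem 3 is routine, and is given in Appendix A. The theorem is not vacuous for any generator: by a union bound over assignments, $\Phi_m$ is unsatisfiable with high probability once $m\ge2^kn$.

In terms of solvers, part (a) says that if CDCL refutes $\Phi_m$ in time polynomial in $n$, then $\Phi_{2^{k+4}m}$ has a DPLL refutation of size $2^{n^{o(1)}}$. Conversely, if every DPLL refutation of $\Phi_{2^{k+4}m}$ has size $2^{n^{\Omega(1)}}$, then CDCL needs time $n^{\Omega(\log n/\log\log n)}$ to refute $\Phi_m$.

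Part (b) nearly preserves the exponent. If DPLL refutations of $\Phi_{Bm}$ need $2^{n^{\delta}}$ leaves for some $\delta>\epsilon$, then CDCL needs time $2^{\Omega(n^{\delta-\epsilon})}$ to refute $\Phi_m$. This applies, for example, to the community attachment model with $m=O(n)$, for every number of communities and every modularity.

## 5 Discussion

We have shown that random polarities limit what clause learning can achieve, regardless of which variables are placed together in clauses. Communities, hierarchies, power laws and geometry can certainly make an instance easy. But whenever they make a generator's instances polynomially easy to refute by CDCL, they also make them subexponential for backtracking at a constant multiple of the density.

Several qualifications are needed. First, the two algorithms are compared at different densities, so a separation confined to a bounded range of densities is not excluded. We do not know whether Theorem 3 holds for every fixed $\theta<1$.

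Second, in the general case we obtain depth $S^{o(1)}$ rather than $(\log S)^{O(1)}$. A superpolynomial but subexponential advantage for CDCL therefore remains possible. By Theorem 3(c), anything more than a quasi-polynomial advantage would have to rely on refutations whose width is superpolylogarithmic in their size. Closing this gap is the main question we leave open.

Third, our results are asymptotic and concern unsatisfiable instances and optimal search trees. A tree of depth $D$ can be found by exhaustive look-ahead in time $n^{O(D)}$ times the formula size, but practical branching heuristics may do much worse. So there is no conflict with experiments in which CDCL outperforms particular look-ahead solvers on generated instances [16].

Overall, our results suggest that a generator meant to reproduce a robust exponential benefit from clause learning has to model the polarities as well as the graph, for instance by emitting whole gates instead of single clauses.

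## A Deferred Proofs

*Proof of (4).* Take
$$J=\left\lceil\sqrt{\log S/\log\log n}\,\right\rceil,\qquad u=\left\lceil2M\ln^2(4S)\,(50K\ell)^{J+1}\right\rceil .$$
Since $t/u=12K\ell u$, we have $g\le13K\ell u\ln(4S)$. Also $a\le2M\ln(4S)$ and $2\Lambda+2\le50K\ell$. Therefore
$$d_J\le27MK\ell u\ln^2(4S)\,(50K\ell)^J\le u^2/2=r/2 .$$
As $K\ell=O(\log^2n)$ and $S\ge n$,
$$\log u=O\!\left(\frac{\log S}{J}+\log\log S+J\log\log n\right)=O\!\left(\sqrt{\log S\log\log n}\right).$$
∎

*Proof of Theorem 4.* Let $\theta\le2^{-k-2}$ be a constant with $1/\theta$ an integer. Let $\varphi$ consist of $N'$ independent clauses from the generator, where $N'$ is Poisson with mean $2m/\theta$. Conditioned on the list $H$ of their variable sets, $\varphi$ has distribution $F(H)$, so Theorem 3 applies.

The number $N$ of clauses in $\varphi_\theta$ is Poisson with mean $2m$. By listing the sampled clauses first, we may identify $\varphi_\theta$ with $\Phi_N$ and $\varphi$ with $\Phi_{N'}$. With probability $1-o(1)$ we have $N\ge m$ and $N'\le4m/\theta$. In that case every refutation of $\Phi_m$ refutes $\varphi_\theta$, and $\mathrm{depth}(\Phi_{4m/\theta})\le\mathrm{depth}(\varphi)$. Taking $\theta=2^{-k-2}$ in Theorem 3(a) proves (a).

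For (b) we bound the balls in the VIG of $\varphi_\theta$. The multiplicities of distinct clauses in $\varphi_\theta$ are independent Poisson variables. Explore the ball around a variable one layer at a time. If the current ball has $x$ variables, the number of unexplored clauses meeting it is Poisson with mean at most $2dx$.

A Poisson variable with mean $\mu$ is at least $z$ with probability at most $2^{-z}$ whenever $z\ge6\mu$. So except with probability $n^{-12}$, there are at most $12d\max(x,\log n)$ such clauses. The next ball then has at most $13dk\max(x,\log n)$ variables. A union bound over centers and layers shows that with probability $1-o(1)$,
$$b\le(13dk)^{16K_\theta}\log n\le(13dk)^{32}\;n^{112\log(13dk)/\log\gamma}\,\log n .$$
Choose the constant $\theta$ so small that the exponent of $n$ here is at most $\epsilon/4$. For large $n$, Theorem 3(b) then gives $\mathrm{depth}(\varphi)\le n^\epsilon\log S$. This proves (b) with $B=4/\theta$. ∎
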